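\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\title{A Martingale Proof of Asymptotic Normality for $L_1$ Tests of\\
Heterogeneous Treatment Effects under Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

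\begin{abstract}
\citet{owusu2024} tests for heterogeneous treatment effects under clustered
interference with weighted $L_1$ distances between kernel estimators, and derives
their normal null limits by Poissonization. This paper gives a short direct proof.
The absolute value is smoothed by a Gaussian whose variance decreases as the
clusters are revealed. This turns each statistic into a martingale plus negligible
terms, and the Efron--Stein inequality controls the conditional variance. One
argument covers both statistics and the dependence within clusters, and it drops
the most restrictive of the original lower bounds on the bandwidth. The original
statement needs two repairs, and I show that it is false without them. Pairs of
units in a cluster must satisfy a regularity condition, and the variance formula
for the second statistic must be corrected.

\medskip\noindent\textit{JEL Classification:} C01, C12, C14.
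\end{abstract}

\section{Introduction}

When units interact, the effect of a treatment can depend both on a unit's own
characteristics and on its exposure to the treatments of others. \citet{owusu2024}
separates these two sources of heterogeneity with two tests. Each integrates
absolute differences between kernel estimators of conditional average treatment
effects (CATEs), one across exposure values and the other across covariate values.
The main result of that paper is that both studentized statistics are
asymptotically standard normal under their null hypotheses. This is its
Proposition~2, which rests on Theorems~4 and~5 of its appendix.

The original proof is long because it has to create independence between regions
of the covariate space. It makes the sample size Poisson, truncates the domain,
and computes the variance from bivariate Berry--Esseen bounds after an auxiliary
perturbation. It then cuts the domain into cells, applies a limit theorem for
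one-dependent fields jointly with the Poisson count, and undoes the Poissonization
and the truncation. Units in a cluster are treated as independent, and the central
limit argument for the second statistic is omitted.

The proof given here uses only the independence between clusters. Reveal the
clusters one at a time, and let a Gaussian variable stand in for those not yet
seen. The statistic is an integral of absolute values, so its running forecast
involves only the function $y\mapsto\E|y+\sqrt\theta Z|$, with $Z$ standard normal.
Taylor's formula shows that this forecast is nearly a martingale. Its conditional
variance concentrates because one cluster has little influence on it. The result is
Theorem~\ref{thm:clt}, whose three moment conditions make no reference to the
geometry of the index set. Each test statistic is a special case, with its sum
over exposure values included in the integral.

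Like the original, the proof needs three moments and allows covariates of any
dimension $d$ and any product kernel of bounded variation and suitable order. It
does not need the original condition $Ch^{3d}\to\infty$, where $C$ is the number of
clusters and $h$ the bandwidth.

The proposition cannot be proved exactly as printed. First, it fails under
unrestricted dependence within clusters (Remark~\ref{rem:pairs}). I impose a
condition on pairs of units, which holds automatically in the independent case
that the original proof treats. Second, the printed variance of the second
statistic is too large (Remark~\ref{rem:variance}). I prove the result with the
correct variance.

Section~\ref{sec:framework} defines the statistics, Section~\ref{sec:results}
states the results, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:main} reduces the main result to Theorem~\ref{thm:clt}.
Appendix~\ref{app:clt}, which can be read on its own, proves that theorem.

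\subsection{Related Literature}

Normal limits for $L_p$ errors of kernel density estimators were obtained by
\citet{csorgo1988} and \citet{horvath1991}; \citet{berlinet1999} surveys the
methods. The Poissonization argument of \citet{beirlant1995} and \citet{gine2003}
was applied to testing by \citet{lee2013} and \citet{chang2015}, and
\citet{owusu2024} builds on the last of these.

Two later papers are closest to this one. For independent observations,
\citet{owusu2026} treats unweighted integrals of pairwise differences by
Poissonization, a H\'ajek-type projection, a limit theorem for one-dependent
fields, and de-Poissonization. The revised version of the original paper
\citep{owusuRev} treats dependence within clusters, for a continuously distributed
exposure. It Poissonizes the clusters, combines second-order Poincar\'e inequalities
on Poisson space with an anti-concentration bound, and de-Poissonizes by coupling.
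It assumes a bounded intensity of within-cluster pairs, and
Assumption~\ref{as:pairs} below is a condition of that kind. I keep the discrete
exposure of the original paper and use none of these proof devices.

The ingredients of my argument are classical. Telescoping against Gaussian summands
is due to \citet{lindeberg1922}, and using the remaining Gaussian variance as a
smoother appears in \citet{bolthausen1982}. The resulting martingale is a discrete
analogue of the representation of \citet{clark1970}. \citet{hall1984} used
martingales for integrated squared errors. Proving normality by showing that a
variance proxy is insensitive to single observations is the idea behind
\citet{chatterjee2008}. The contribution here is to combine these ideas for $L_1$
statistics.

\section{Framework}\label{sec:framework}

\subsection{Setup}

The sample consists of $C$ independent and identically distributed (i.i.d.)
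clusters. As in the asymptotic analysis of \citet{owusu2024}, each has a fixed
number $N_0$ of units, $N=CN_0$, and $C\to\infty$. Unit $i$ of cluster $c$ has
outcome $Y_{ci}\in\R$, treatment $T_{ci}\in\{0,1\}$, covariates $X_{ci}\in\R^d$, and
exposure $\Pi_{ci}\in\{\pi_1,\dots,\pi_J\}$, where $J\ge2$. Shuffling the labels
within each cluster changes no statistic, so all units may be taken to have the law
of one vector $(Y,T,\Pi,X)$. Let $X$ have density $f$.

Write $m_{tk}(x)$ and $\varsigma^2_{tk}(x)$ for the mean and variance of $Y$ given
$(T,\Pi,X)=(t,\pi_k,x)$, and put
\[
P_{tk}(x)=\Pr(T=t,\Pi=\pi_k\mid X=x)f(x),\qquad \tau_k(x)=m_{1k}(x)-m_{0k}(x).
\]
Under the causal assumptions of \citet{owusu2024}, $\tau_k$ is the CATE at exposure
$\pi_k$. The proofs do not use this interpretation.

\subsection{The Testing Problem}

Fix a compact set $\X\subset\R^d$ of positive volume. The null hypotheses are
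\[
H_0^\Pi:\ \tau_1=\dots=\tau_J\text{ on }\X,
\qquad\qquad
H_0^X:\ \text{each $\tau_k$ is constant on }\X .
\]

\subsection{Test Statistics}

Let $K$ be a kernel, $K_x(y)=K((x-y)/h)$, $\eta=h^d$, and
$I^{tk}_{ci}=\one(T_{ci}=t,\Pi_{ci}=\pi_k)$. From the kernel averages
\[
\hat H^{(q)}_{tk}(x)=\frac1{N\eta}\sum_{c,i}Y_{ci}^q\,I^{tk}_{ci}K_x(X_{ci}),
\qquad q=0,1,2,
\]
form $\hat P_{tk}=\hat H^{(0)}_{tk}$, $\hat m_{tk}=\hat H^{(1)}_{tk}/\hat P_{tk}$,
$\hat\varsigma^2_{tk}=\hat H^{(2)}_{tk}/\hat P_{tk}-\hat m_{tk}^2$, and
$\hat\tau_k=\hat m_{1k}-\hat m_{0k}$. The pointwise asymptotic variance of
$\sqrt{N\eta}\,\hat\tau_k$ and its estimator are
\[
\rho_k=\|K\|_2^2\sum_t\varsigma^2_{tk}/P_{tk},\qquad
\hat\rho_k=\|K\|_2^2\sum_t\hat\varsigma^2_{tk}/\hat P_{tk}.
\]
Undefined ratios are set to zero, and nonpositive values of $\hat\rho_k$ are
replaced by one. In the normalization of \citet[Section~3]{owusu2024}, the
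statistics are
\begin{align*}
\hat T_1&=\sqrt N\sum_{k<l}\int_\X|\hat\tau_k(x)-\hat\tau_l(x)|\,
\hat w(k,x;l,x)\,dx,\\
\hat T_2&=\frac{\sqrt N}2\sum_k\iint_{\X^2,\ x\ne x'}
|\hat\tau_k(x)-\hat\tau_k(x')|\,\hat w(k,x;k,x')\,dx\,dx'.
\end{align*}
The weight $\hat w$ estimates the inverse standard error $w$ of the corresponding
difference, scaled by $\sqrt{N\eta}$. A ratio estimator need not have moments, so I
take the standard error to be that of its linear term. Define the unit and cluster
scores
\begin{align*}
\psi_{ci}(k,x)&=\eta^{-1/2}K_x(X_{ci})\sum_t(2t-1)I^{tk}_{ci}\,
\frac{Y_{ci}-m_{tk}(x)}{P_{tk}(x)},\\
\xi_c(k,x)&=N_0^{-1/2}\sum_i\{\psi_{ci}(k,x)-\E\psi_{ci}(k,x)\},
\end{align*}
and let $w(k,x;l,x')=\Var\{\xi_c(k,x)-\xi_c(l,x')\}^{-1/2}$.
Remark~\ref{rem:weights} covers the use of limiting standard errors instead.

\section{Asymptotic Results}\label{sec:results}

Let $\Ocal$ be a bounded open set containing $\X$.

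\begin{assum}[Regularity]\label{as:reg}
(a) On $\Ocal$, the functions $m_{tk}$ and $P_{tk}$ are bounded and have bounded
continuous derivatives up to order $s\ge2$, the functions $P_{tk}$ and $\rho_k$ are
bounded away from zero, and $\E[|Y|^3\mid T=t,\Pi=\pi_k,X=x]$ is bounded.
(b) $K$ is a product of symmetric univariate kernels of order $s$, each of bounded
variation, supported in $[-\frac12,\frac12]$, and with integral one.
(c) $Ch^{2s}\to0$ and $\sqrt C\,h^d/\log C\to\infty$.
(d) $\sup|\hat w-w|=o_p(h^{d/2})$, where the supremum is over the arguments that
enter the statistic under study.
\end{assum}

These conditions come from Assumptions~4 and~5 of \citet{owusu2024}; in particular,
(d) is Assumption~5(h) there. I read the smoothness and positivity conditions as
holding throughout a neighborhood of a compact integration region. The uniform bias
bound in the original proof also needs this reading, and \citet{owusu2026} makes it
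explicit. The requirements $Ch^{3d}\to\infty$ and $s>3d/2$ are dropped. For $d=1$,
$s=2$ and $h=C^{-\kappa}$, condition (c) allows $1/4<\kappa<1/2$, in place of
$1/4<\kappa<1/3$.

\begin{assum}[Pairs within a cluster]\label{as:pairs}
There is $L<\infty$ such that, for $i\ne j$ and all Borel functions $b,b'\ge0$ that
vanish outside $\Ocal$,
\[
\E\big[(1+|Y_{ci}|)(1+|Y_{cj}|)\,b(X_{ci})\,b'(X_{cj})\big]\le L\int b\int b' .
\]
\end{assum}

For independent units this follows from Assumption~\ref{as:reg}(a). It also holds
whenever $(X_{ci},X_{cj})$ has a bounded density and the two outcomes have bounded
second moments given this pair, however strongly the outcomes, treatments and
exposures depend on one another.

\subsection{Null Distribution and Size}

The centering constants are
\[
a_1=\sqrt{\frac2{\pi\eta}}\;\frac{J(J-1)}2\vol(\X),\qquad
a_2=\sqrt{\frac2{\pi\eta}}\;\frac J2\vol(\X)^2 .
\]
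Let $r(z)=\|K\|_2^{-2}\int K(v)K(v+z)\,dv$. For $|y|\le1$, let
\[
g(y)=\frac2\pi\int_0^y\arcsin v\,dv
=\frac2\pi\Big(y\arcsin y+\sqrt{1-y^2}-1\Big).
\]
This is the covariance of the absolute values of two standard normal variables with
correlation $y$ \citep{nabeya1951}. It is even, and $0\le g(y)\le y^2$. With
$\delta$ the Kronecker symbol, put
\[
\lambda_{kl,k'l'}=
\frac{(\delta_{kk'}-\delta_{kl'})\rho_k+(\delta_{ll'}-\delta_{lk'})\rho_l}
{\sqrt{(\rho_k+\rho_l)(\rho_{k'}+\rho_{l'})}},\qquad
\lambda_k(x,x',x'')=
\frac{\rho_k(x)}{\sqrt{(\rho_k(x)+\rho_k(x'))(\rho_k(x)+\rho_k(x''))}}.
\]
The asymptotic variances are
\begin{align}
\sigma_1^2&=\sum_{k<l}\sum_{k'<l'}\int_\X\int_{[-1,1]^d}
g\big(\lambda_{kl,k'l'}(x)\,r(z)\big)\,dz\,dx,\label{eq:s1}\\
\sigma_2^2&=\sum_k\int_{\X^3}\int_{[-1,1]^d}
g\big(\lambda_k(x,x',x'')\,r(z)\big)\,dz\,dx\,dx'\,dx''.\label{eq:s2}
\end{align}
Both are positive, because $r$ is continuous and $r(0)=1$. Formula \eqref{eq:s1} is
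the one derived in the appendix of \citet{owusu2024}. Define $\hat\sigma_j$ by
substituting $\hat\rho_k$ for $\rho_k$, and let
$\hat S_j=(\hat T_j-a_j)/\hat\sigma_j$.

\begin{prop}\label{prop:main}
Suppose that Assumptions~\ref{as:reg} and~\ref{as:pairs} hold. As $C\to\infty$,
(i) $\hat S_1\overset{d}{\to}N(0,1)$ under $H_0^\Pi$, and
(ii) $\hat S_2\overset{d}{\to}N(0,1)$ under $H_0^X$.
\end{prop}

The normal distribution function is continuous, so the size result follows at once.
Let $z_{1-\alpha}$ be the standard normal quantile, $0<\alpha<1$.

\begin{theorem}\label{thm:size}
Under the same assumptions, $\Pr(\hat S_1>z_{1-\alpha})\to\alpha$ if $H_0^\Pi$ holds,
and $\Pr(\hat S_2>z_{1-\alpha})\to\alpha$ if $H_0^X$ holds.
\end{theorem}

\begin{remark}[Some condition on pairs is necessary]\label{rem:pairs}
Take a model satisfying both assumptions and $H_0^\Pi$, with $d=1$, $X>0$ and
$\Ocal\subset(0,\infty)$. Enlarge each cluster by a copy of itself in which every
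$X_{ci}$ is replaced by $-X_{ci}$. Integrate over $\X\cup(-\X)$ with the weights
$\hat w/\sqrt2$, extended evenly. Assumption~\ref{as:reg} and $H_0^\Pi$ still hold,
and for small $h$ no kernel window contains both a unit and its copy. However,
$\hat T_1$, $a_1$ and $\sigma_1^2$ are each doubled, and $\hat\sigma_1$ remains
consistent by Lemma~\ref{lem:sigma}. Hence $\hat S_1\overset{d}{\to}N(0,2)$ in the
enlarged model.
\end{remark}

\begin{remark}[The variance of $\hat T_2$]\label{rem:variance}
The limiting variance $\tilde\sigma_2^2$ given by \citet{owusu2024} has
$\lambda_k\,g(r)$ where \eqref{eq:s2} has $g(\lambda_kr)$. Convexity of $\arcsin$ on
$[0,1]$ gives $g(\lambda y)\le\lambda^2g(y)$ for $0\le\lambda\le1$. Since
$0<\lambda_k<1$, it follows that $\sigma_2<\tilde\sigma_2$. The limit of
$(\hat T_2-a_2)/\tilde\sigma_2$ is therefore normal with variance below one. If each
$\rho_k$ is constant, then $\lambda_k=1/2$ and that variance is at most $1/2$. The
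form of \eqref{eq:s2}, with the whole correlation inside $g$, agrees with the
variance that \citet[Theorem~3.1]{owusu2026} finds for unweighted statistics.
\end{remark}

\subsection{A Central Limit Theorem for \texorpdfstring{$L_1$}{L1} Norms}

Both parts of Proposition~\ref{prop:main} come from the next theorem. In it,
everything except $L$ and $\sigma$ may depend on $n$, and $\|\cdot\|_p$ is the norm
of $L_p(\mu)$.

\begin{theorem}\label{thm:clt}
Let $(U,\mu)$ be a measure space with $\mu(U)\le L$. Let
$\zeta,\zeta_1,\dots,\zeta_n$ be i.i.d.\ jointly measurable random fields on $U$,
with mean zero and variance one at each point, and put
$\gamma(u,u')=\E\zeta(u)\zeta(u')$. Suppose that $\eta\to0$, that
$\sqrt n\,\eta/\log n\to\infty$, and that
\begin{gather}
\sup_u\E|\zeta(u)|^3\le L\eta^{-1/2},\qquad
\E\|\zeta\|_1^3\le L\eta^{3/2},\qquad
\sup_u\int|\gamma(u,u')|\,\mu(du')\le L\eta,\label{eq:cond}\\
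\eta^{-1}\iint g(\gamma)\,d\mu\,d\mu\to\sigma^2>0.\label{eq:varlim}
\end{gather}
Then
\[
F_n:=\eta^{-1/2}\int\Big(\Big|\frac1{\sqrt n}\sum_{c=1}^n\zeta_c\Big|
-\sqrt{2/\pi}\Big)d\mu\ \overset{d}{\to}\ N(0,\sigma^2).
\]
Moreover, $\E F_n\to0$ and $\Var F_n\to\sigma^2$.
\end{theorem}

The conditions in \eqref{eq:cond} are what one expects of a field of height about
$\eta^{-1/2}$ on a random set of measure about $\eta$. That set may have any shape.
This is why a cluster with scattered units, or a comparison of two distant
covariate values, needs no separate limit theory.

\section{Conclusion}\label{sec:conclusion}

The null limits of both statistics follow from one martingale argument over
clusters. The argument also corrects the variance of the second statistic and
widens the range of admissible bandwidths. As in the original paper, the rate of
the estimated weights is an assumption. The power results and bootstrap procedures
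of that paper are not revisited here.

\appendix
\numberwithin{equation}{section}

\section{Proof of Main Results}\label{app:main}

Write $a\lesssim b$ if, for all large samples, $a$ is at most a constant times $b$,
uniformly in the points of evaluation. Write $a\asymp b$ if
$a\lesssim b\lesssim a$. On $\R^d$, $|\cdot|$ is the maximum norm. Changing the
factors of $K$ on countable sets changes none of the integrals, so I take them to be
right-continuous. Assumption~\ref{as:reg}(a) gives
\begin{equation}\label{eq:mom}
\E\big[(1+|Y|)^3b(X)\big]\lesssim\int b
\qquad\text{for $b\ge0$ vanishing outside $\Ocal$.}
\end{equation}

\subsection{Moments and Asymptotic Variances}

\begin{lemma}\label{lem:scores}
Uniformly for $x,x'$ in any compact subset of $\Ocal$:
\begin{enumerate}
\item[(i)] $\E|\xi_c(k,x)|^3\lesssim\eta^{-1/2}$ and
$\E\big(\int_\X|\xi_c(k,y)|\,dy\big)^3\lesssim\eta^{3/2}$.
\item[(ii)] $\Cov\{\xi_c(k,x),\xi_c(l,x')\}$ is $O(\eta)$ if $k\ne l$ or $|x-x'|>h$.
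Otherwise it equals $\eta^{-1}\|K\|_2^{-2}\int K_xK_{x'}\rho_k+O(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:mom}, $\E|\psi_{ci}(k,x)|\lesssim\eta^{1/2}$ and
$\E|\psi_{ci}(k,x)|^3\lesssim\eta^{-1/2}$. Also,
\[
\int_\X|\psi_{ci}(k,y)|\,dy\lesssim\eta^{1/2}(1+|Y_{ci}|)\one(X_{ci}\in\Ocal).
\]
Since $N_0$ is fixed, (i) follows.

In (ii), products of means are $O(\eta)$. By Assumption~\ref{as:pairs}, so are the
expected products of scores of distinct units. What remains is
$\E\psi_{ci}(k,x)\psi_{ci}(l,x')$. This vanishes if $k\ne l$ or $|x-x'|>h$, and
otherwise equals
\begin{equation}\label{eq:exact}
\frac1\eta\sum_t\int
\frac{\varsigma^2_{tk}(y)+\{m_{tk}(y)-m_{tk}(x)\}\{m_{tk}(y)-m_{tk}(x')\}}
{P_{tk}(x)P_{tk}(x')}\,P_{tk}(y)K_x(y)K_{x'}(y)\,dy .
\end{equation}
Replacing $x$ and $x'$ by $y$ in the fraction costs $O(h)$.
\end{proof}

In particular, $\Var\xi_c(k,x)\asymp1$. At every Lebesgue point $x\in\X$ of $\rho_k$,
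hence almost everywhere, part (ii) gives for each $|z|\le1$
\begin{equation}\label{eq:local}
\Var\xi_c(k,x+hz)\to\rho_k(x),\qquad
\Cov\{\xi_c(k,x),\xi_c(k,x+hz)\}\to\rho_k(x)r(z).
\end{equation}

Index the comparisons by $u=(k,x;l,x')$, and let
\[
U_1=\{(k,x;l,x):k<l,\ x\in\X\},\qquad
U_2=\{(k,x;k,x'):1\le k\le J,\ x,x'\in\X,\ |x-x'|>h\}.
\]
Let $\mu$ be counting measure in the labels, times $dx$ on $U_1$ and times
$\frac12dx\,dx'$ on $U_2$. The fields
\[
\zeta_c(u)=w(u)\{\xi_c(k,x)-\xi_c(l,x')\}
\]
are i.i.d.\ over $c$, with mean zero and variance one.

\begin{lemma}\label{lem:check}
On $U_j$, $w\asymp1$, and the fields $\zeta_c$ satisfy \eqref{eq:cond} and
\eqref{eq:varlim} with $\sigma=\sigma_j$.
\end{lemma}

\begin{proof}
The two scores in a comparison have variances of order one and covariance $O(\eta)$,
so $w\asymp1$. Lemma~\ref{lem:scores}(i) then gives the first two bounds in
\eqref{eq:cond}.

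Call $u$ and $u'$ \emph{neighbors} if a covariate point of $u$ is within $h$ of a
covariate point of $u'$. The neighbors of a given $u$ have measure $O(\eta)$. For all
other $u'$, Lemma~\ref{lem:scores}(ii) gives $\gamma(u,u')=O(\eta)$. This proves the
third bound. Since $g(y)\le y^2$, pairs with $\gamma=O(\eta)$ contribute only
$O(\eta)$ to \eqref{eq:varlim}.

In $U_1$, neighbors have the form $u=(k,x;l,x)$ and $u'=(k',x+hz;l',x+hz)$ with
$|z|\le1$. By \eqref{eq:local}, $\gamma(u,u')\to\lambda_{kl,k'l'}(x)r(z)$ almost
everywhere.

In $U_2$, different labels give $\gamma=O(\eta)$, so consider $u=(k,x;k,x')$ and
$u'=(k,y;k,x'')$. They can be neighbors in four ways, and the set on which two of
these occur together has measure $O(\eta^2)$. Exchanging the two points of a
comparison changes only the sign of $\gamma$, and $g$ is even. The four ways thus
contribute equally, which cancels the factor $\frac14$ in $\mu\otimes\mu$, and it
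suffices to take $y=x+hz$. For almost every triple the points $x,x',x''$ are
distinct, and then $\gamma(u,u')\to\lambda_k(x,x',x'')r(z)$ by \eqref{eq:local} and
Lemma~\ref{lem:scores}(ii).

In both cases the Jacobian of the substitution cancels $\eta^{-1}$. The constraint
$x+hz\in\X$ removes a set of $x$ whose volume tends to zero, by continuity of
translation in $L_1$. Bounded convergence gives \eqref{eq:s1} and \eqref{eq:s2}.
\end{proof}

\subsection{Linear Approximation and Variance Estimation}

\begin{fact}[\citealp{kiefer1958}]\label{fact:kw}
The empirical distribution function of $n$ i.i.d.\ vectors of fixed dimension is
uniformly within $O_p(n^{-1/2})$ of their distribution function.
\end{fact}

\begin{lemma}\label{lem:linear}
There is $p>0$ such that the event
$\mathcal E=\{\hat P_{tk}\ge p\text{ on $\X$ for all }t,k\}$ has probability tending
to one. Moreover,
\[
\int_\X\Big|\sqrt{N\eta}\,\{\hat\tau_k(x)-\tau_k(x)\}
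-\frac1{\sqrt C}\sum_c\xi_c(k,x)\Big|\,dx=o_p(\eta^{1/2}).
\]
\end{lemma}

\begin{proof}
Drop the indices $t,k$ and put $A=\hat H^{(1)}-m\hat P$. Taylor's formula and the
order of $K$ show that $\E A$ and $\E\hat P-P$ are $O(h^s)$. Independence of the
clusters and \eqref{eq:mom} show that $\Var A$ and $\Var\hat P$ are $O(1/(N\eta))$.
These bounds are uniform on $\X$.

The first claim follows by the argument of \citet{nadaraya1965}. Write
$K(y)=\nu\{v:v\le y\}$ for a finite signed measure $\nu$, with coordinatewise
inequalities. Then $\hat P(x)=\eta^{-1}\int\hat G(x-hv)\,\nu(dv)$, where
$\hat G(y)=N^{-1}\sum_{c,i}I_{ci}\one(X_{ci}\le y)$. For each $i$, apply
Fact~\ref{fact:kw} to the vectors $(X_{ci},1-I_{ci})$, $c\le C$. This gives
$\sup|\hat P-\E\hat P|=O_p(1/(\sqrt C\eta))=o_p(1)$, and $P$ is bounded away from
zero.

Next, $\hat m-m=A/\hat P$ on $\mathcal E$, so on that event
\[
\Big|\hat m-m-\frac{A-\E A}P\Big|
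=\Big|\frac{\E A}P+\frac{A(P-\hat P)}{P\hat P}\Big|
\lesssim|\E A|+A^2+(\hat P-P)^2 .
\]
The right side has mean $O(h^s+1/(N\eta))=o(N^{-1/2})$. Integrate over $\X$ and use
the identity
\[
\sqrt{N\eta}\sum_t(2t-1)\frac{A_{tk}-\E A_{tk}}{P_{tk}}
=\frac1{\sqrt C}\sum_c\xi_c(k,\cdot).\qedhere
\]
\end{proof}

The weight in $\hat T_2$ is unbounded near the diagonal, which is why $U_2$ omits a
band around it.

\begin{lemma}\label{lem:band}
Under $H_0^X$, the band $0<|x-x'|\le h$ contributes $o_p(1)$ to $\hat T_2$.
\end{lemma}

\begin{proof}
Write $x'=x+hz$. I first show that $w(k,x;k,x')\lesssim1/|z|$. Let $b=K_x-K_{x'}$ and
$\beta^2=\eta^{-1}\int b^2=\|K-K(\cdot+z)\|_2^2$. Translating $K$ by $z$ a total of
$\lceil1/|z|\rceil$ times moves it off its support. The triangle inequality gives
$\sqrt2\|K\|_2\le\lceil1/|z|\rceil\beta$, so $\beta\gtrsim|z|$.

Write $\psi_{ci}(k,x)-\psi_{ci}(k,x')=\chi_i+\epsilon_i$, where $\chi_i$ is
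$\psi_{ci}(k,x)$ with $b$ in place of $K_x$. Smoothness of $m_{tk}$ and $P_{tk}$ gives
$\E\epsilon_i^2\lesssim h^2|z|^2$. Conditioning on $(T_{ci},\Pi_{ci},X_{ci})$ gives
$\Var\chi_i\gtrsim\beta^2$, since $\rho_k$ is bounded away from zero. For $i\ne j$,
Assumption~\ref{as:pairs} and \eqref{eq:mom} give
$|\Cov(\chi_i,\chi_j)|\lesssim\eta^{-1}(\int|b|)^2\le2\eta\beta^2$. Thus
$\sum_i\chi_i$ has standard deviation $\gtrsim|z|$, while that of $\sum_i\epsilon_i$
is $O(h|z|)$. This proves the bound on $w$. By Assumption~\ref{as:reg}(d), the same
bound holds for $|\hat w|$ with probability tending to one.

Now let $D(z)=\sum_k\int|\hat\tau_k(x+hz)-\hat\tau_k(x)|\,dx$, where the integral is
over those $x$ with $x,x+hz\in\X$. I claim that, uniformly in $z$,
\begin{equation}\label{eq:D}
D(z)\le O_p(1)\min\{(N\eta)^{-1/2},\ |z|/\eta\}.
\end{equation}
Under $H_0^X$, $D(z)\le2\sum_k\int_\X|\hat\tau_k-\tau_k|$, so the first bound follows
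from Lemma~\ref{lem:linear} and $\Var\xi_c(k,x)\lesssim1$. For the second, bounded
variation gives $\|K-K(\cdot+z)\|_1\lesssim|z|$. Hence, for $q=0,1$,
\[
\int|\hat H^{(q)}_{tk}(x+hz)-\hat H^{(q)}_{tk}(x)|\,dx\lesssim\bar Y|z|,\qquad
\sup_\X|\hat H^{(q)}_{tk}|\lesssim\bar Y/\eta,
\]
where $\bar Y=N^{-1}\sum_{c,i}(1+|Y_{ci}|)\one(X_{ci}\in\Ocal)=O_p(1)$. Applying these
to the ratio $\hat m_{tk}=\hat H^{(1)}_{tk}/\hat H^{(0)}_{tk}$ on $\mathcal E$ gives
the second bound.

Use the first bound in \eqref{eq:D} for $|z|>1/N$ and the second for $|z|\le1/N$.
The contribution of the band is then at most
\[
O_p(1)\sqrt N\,\eta\int_{|z|\le1}\frac{D(z)}{|z|}\,dz
=O_p(\eta^{1/2}\log N+N^{-1/2}).
\]
This is $o_p(1)$ because $h=o(N^{-1/(2s)})$.
\end{proof}

\begin{lemma}\label{lem:sigma}
Under Assumption~\ref{as:reg} alone, $\hat\sigma_j\overset{p}{\to}\sigma_j$.
\end{lemma}

\begin{proof}
Fix $x\in\X$, $q\le2$ and $B\ge1$. By \eqref{eq:mom}, the terms of
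$\hat H^{(q)}_{tk}(x)$ with $|Y_{ci}|>B$ have total absolute mean $O(1/B)$, and the sum
of the others has variance $O(B^4/(N\eta))$. Thus
$\hat H^{(q)}_{tk}(x)-\E\hat H^{(q)}_{tk}(x)\overset{p}{\to}0$. By Lebesgue's
differentiation theorem, the mean tends to $P_{tk}(x)\E[Y^q\mid T=t,\Pi=\pi_k,X=x]$
for almost every $x$. Hence $\hat\rho_k(x)\overset{p}{\to}\rho_k(x)$ for almost every
$x$. The integrands in \eqref{eq:s1} and \eqref{eq:s2} are bounded continuous
functions of these positive values. Fubini's theorem and bounded convergence give
$\E|\hat\sigma_j^2-\sigma_j^2|\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

\begin{proof}
For $u=(k,x;l,x')\in U_j$, let $\hat\Gamma(u)=\hat\tau_k(x)-\hat\tau_l(x')$ and
$W(u)=C^{-1/2}\sum_c\zeta_c(u)$. The relevant null hypothesis gives
$\tau_k(x)=\tau_l(x')$. Lemma~\ref{lem:linear} and $w\asymp1$ therefore give
$\|\sqrt{N\eta}\,w\hat\Gamma-W\|_1=o_p(\eta^{1/2})$ in $L_1(\mu)$. Also
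$\E\|W\|_1\le\mu(U_j)$, and $\sup_{U_j}|\hat w/w-1|=o_p(\eta^{1/2})$ by
Assumption~\ref{as:reg}(d). Using Lemma~\ref{lem:band} when $j=2$, and the fact that
the band has volume $O(\eta)$, we obtain
\[
\hat T_j=\eta^{-1/2}\|W\|_1+o_p(1),\qquad
a_j=\eta^{-1/2}\sqrt{2/\pi}\,\mu(U_j)+O(\eta^{1/2}).
\]
By Lemma~\ref{lem:check} and Assumption~\ref{as:reg}(c), Theorem~\ref{thm:clt} applies
with $n=C$. Hence $\hat T_j-a_j\overset{d}{\to}N(0,\sigma_j^2)$, and
Lemma~\ref{lem:sigma} completes the proof.
\end{proof}

Restricting $U_1$ to one pair of labels, or $U_2$ to one label, gives the limit
theorems for the individual linearized summands, which are Theorems~4 and~5 of
\citet{owusu2024}. In the second case the band adds a term with $L_2$ norm
$O(\eta^{1/2})$, since $W$ has variance one there as well.

\begin{remark}[Limiting standard errors]\label{rem:weights}
Suppose that on $U_j$ the target in Assumption~\ref{as:reg}(d) is
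$w^\circ=\{\rho_k(x)+\rho_l(x')\}^{-1/2}$. If $d\le3$ and the $\varsigma^2_{tk}$ have
bounded second derivatives, expanding \eqref{eq:exact} and using the symmetry of $K$
gives $w^\circ-w=O(h^2+\eta)=o(\eta^{1/2})$, so nothing changes. In general, apply
Theorem~\ref{thm:clt} with the measure $(w^\circ/w)\mu$. The ratio $w^\circ/w$ is
bounded and tends to one almost everywhere, so by the third bound in \eqref{eq:cond}
the limit \eqref{eq:varlim} is unchanged. The same normal limit then holds with the
centering $\sqrt{2/(\pi\eta)}\int(w^\circ/w)\,d\mu$, and $a_j$ is a valid centering
exactly when it differs from this by $o(1)$.

On the band, the proof uses only $|\hat w|\le O_p(1)/|z|$. Since
$1-r(z)=\beta^2/(2\|K\|_2^2)\gtrsim|z|^2$, this covers the limiting weight
$\{\rho_k(x)+\rho_k(x')-2\sqrt{\rho_k(x)\rho_k(x')}\,r(z)\}^{-1/2}$.
\citet{owusu2024} writes $\rho_k(x)$ in place of the geometric mean, which can make
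the radicand negative.
\end{remark}

\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

The proof uses three textbook facts.

\begin{fact}[{\citealp[Theorem~35.12]{billingsley1995}}]\label{fact:mclt}
For each $n$, let $M_1,\dots,M_n$ be martingale differences, and let $\E_{c-1}$ denote
expectation given the past. If $\sum_c\E|M_c|^3\to0$ and
$\sum_c\E_{c-1}M_c^2\overset{p}{\to}\sigma^2$, a positive constant, then
$\sum_cM_c\overset{d}{\to}N(0,\sigma^2)$.
\end{fact}

\begin{fact}[\citealp{efron1981,steele1986}]\label{fact:es}
Let $Q$ be a square-integrable function of independent variables, and let $Q^{(b)}$ be
its value when the $b$th variable is replaced by an independent copy. Then
$\Var Q\le\frac12\sum_b\E(Q-Q^{(b)})^2$.
\end{fact}

\begin{fact}[\citealp{sheppard1899}]\label{fact:shep}
If $Z,Z'$ are jointly normal, each standard, with correlation $y$, then
$\E[\sgn Z\,\sgn Z']=\frac2\pi\arcsin y$.
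\end{fact}

Let $Z$ be standard normal and independent of the fields, and let $\Phi$ be its
distribution function. For $\theta>0$, put $\phi_\theta(y)=\E|y+\sqrt\theta Z|$. Then
\begin{equation}\label{eq:phi}
\phi_\theta'(y)=\E\sgn(y+\sqrt\theta Z)=2\Phi(y/\sqrt\theta)-1,\qquad
|\phi_\theta^{(q)}|\le\theta^{-(q-1)/2}\quad(q=1,2,3,4).
\end{equation}
For $0\le c\le n$, let $W_c=n^{-1/2}\sum_{b\le c}\zeta_b$ and $\theta_c=(n+1-c)/n$. Sums
over $c$ run from $1$ to $n$, so
\[
\sum_c\theta_c^{-1/2}\le2n,\qquad\sum_c\theta_c^{-1}\lesssim n\log n .
\]
Write $\E_{c-1}$ for expectation given $\zeta_1,\dots,\zeta_{c-1}$.

\medskip\noindent\textbf{Step 1: $F_n$ is close to a martingale.}
Define
\begin{align*}
\Delta_c&=\eta^{-1/2}\int\{\phi_{\theta_c}(W_c)-\phi_{\theta_{c-1}}(W_{c-1})\}\,d\mu,\\
M_c&=(n\eta)^{-1/2}\int\phi'_{\theta_c}(W_{c-1})\,\zeta_c\,d\mu,\\
R_c&=\eta^{-1/2}\int\{\phi_{\theta_c}(W_c)-\phi_{\theta_c}(W_{c-1})\}\,d\mu-M_c .
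\end{align*}
The sum of the $\Delta_c$ telescopes. Since $|\phi_{1/n}(y)-|y||\le n^{-1/2}$ and
$\phi_{\theta_0}(0)=\sqrt{2/\pi}+O(1/n)$, it equals $F_n+O((n\eta)^{-1/2})$. Also,
$\E_{c-1}M_c=0$ and $\Delta_c-M_c-R_c$ depends only on the past, so
\[
\Delta_c=M_c+(R_c-\E_{c-1}R_c)+\E_{c-1}\Delta_c .
\]

Consider the last term. We have $\phi_{\theta_{c-1}}(y)=\E\phi_{\theta_c}(y+Z/\sqrt n)$,
and $\zeta_c(u)$ has the same first two moments as $Z$. A Taylor expansion of
$\phi_{\theta_c}$ at $W_{c-1}(u)$ therefore leaves only third-order terms:
\[
\sum_c|\E_{c-1}\Delta_c|
\lesssim\eta^{-1/2}\sum_c\theta_c^{-1}n^{-3/2}\eta^{-1/2}
\lesssim\frac{\log n}{\sqrt n\,\eta}\to0 .
\]

For the middle term, \eqref{eq:phi} gives
\[
|\phi_\theta(y+z)-\phi_\theta(y)-\phi_\theta'(y)z|
\le\min\{2|z|,\ z^2/(2\sqrt\theta)\}\le\theta^{-1/4}|z|^{3/2}.
\]
By the inequalities of H\"older and Cauchy--Schwarz and by \eqref{eq:cond},
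\[
\E\Big(\int|\zeta|^{3/2}d\mu\Big)^2
\le\E\big[\|\zeta\|_1^{3/2}\|\zeta\|_3^{3/2}\big]
\le\big(\E\|\zeta\|_1^3\;\E\|\zeta\|_3^3\big)^{1/2}\lesssim\eta^{1/2}.
\]
Martingale differences are orthogonal, so
\[
\E\Big(\sum_c(R_c-\E_{c-1}R_c)\Big)^2\le\sum_c\E R_c^2
\lesssim\eta^{-1}\sum_c\theta_c^{-1/2}n^{-3/2}\eta^{1/2}
\lesssim(n\eta)^{-1/2}\to0 .
\]
Hence $F_n-\sum_cM_c\to0$ in mean square. Furthermore, $|\phi'_\theta|\le1$ gives
\[
\sum_c\E|M_c|^3\le n(n\eta)^{-3/2}\,\E\|\zeta\|_1^3\le Ln^{-1/2}\to0 .
\]
By Fact~\ref{fact:mclt}, all the assertions of the theorem follow once
$V_n=\sum_c\E_{c-1}M_c^2$ is shown to converge to $\sigma^2$ in mean.

\medskip\noindent\textbf{Step 2: $V_n$ concentrates.}
We have $V_n=n^{-1}\sum_cQ_c$, where
\[
Q_c=\eta^{-1}\iint\gamma(u,u')\,\phi'_{\theta_c}(W_{c-1}(u))\,
\phi'_{\theta_c}(W_{c-1}(u'))\,\mu(du)\,\mu(du').
\]
Replace one field $\zeta_b$, $b<c$, by an independent copy $\tilde\zeta_b$. By
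\eqref{eq:phi} and the third bound in \eqref{eq:cond}, $Q_c$ changes by at most
$2L(n\theta_c)^{-1/2}\|\zeta_b-\tilde\zeta_b\|_1$. Since $\E\|\zeta\|_1^2\lesssim\eta$,
Fact~\ref{fact:es} gives $\Var Q_c\lesssim\eta/\theta_c$. Therefore
\[
\E|V_n-\E V_n|\lesssim\frac1n\sum_c(\eta/\theta_c)^{1/2}\lesssim\eta^{1/2}\to0 .
\]

\medskip\noindent\textbf{Step 3: $\E V_n\to\sigma^2$.}
Fix $c,u,u'$, and abbreviate $\theta=\theta_c$ and $\gamma=\gamma(u,u')$. The function
$(y,y')\mapsto\phi'_\theta(y)\phi'_\theta(y')$ is bounded by one, and its third partial
derivatives are bounded by $\theta^{-3/2}$. Evaluate it at $(W_{c-1}(u),W_{c-1}(u'))$,
and replace the $c-1$ summands one at a time by independent centered normal vectors
with the same covariance matrix. By Taylor's formula, each replacement changes the
expectation by $O(\theta^{-3/2}n^{-3/2}\eta^{-1/2})$. The total change is thus at most a
constant times
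\[
\min\{1,\ \theta^{-3/2}(n\eta)^{-1/2}\}\le\theta^{-1/2}(n\eta)^{-1/6}.
\]
The resulting normal pair has variances $(c-1)/n=1-\theta$ and covariance
$(1-\theta)\gamma$. By \eqref{eq:phi}, applying $\phi'_\theta$ to each coordinate amounts
to adding independent $N(0,\theta)$ noise and taking the expected sign. With this noise
the pair is standard normal with correlation $(1-\theta)\gamma$. Fact~\ref{fact:shep}
now gives, uniformly in $c,u,u'$,
\[
\E\big[\phi'_\theta(W_{c-1}(u))\,\phi'_\theta(W_{c-1}(u'))\big]
=\frac2\pi\arcsin\Big(\frac{c-1}n\,\gamma\Big)
+O\big(\theta^{-1/2}(n\eta)^{-1/6}\big).
\]
Multiply by $\gamma$ and average over $c$. The leading terms form a Riemann sum of a
monotone function, which is within $|\gamma|/n$ of
\[
\frac2\pi\int_0^1\gamma\arcsin(v\gamma)\,dv=g(\gamma).
\]
Finally, $\eta^{-1}\iint|\gamma|\,d\mu\,d\mu\le L^2$, so by \eqref{eq:varlim}
\[
\E V_n=\eta^{-1}\iint g(\gamma)\,d\mu\,d\mu+O\big((n\eta)^{-1/6}\big)\to\sigma^2 .
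\]
Together with Step~2, this gives $\E|V_n-\sigma^2|\to0$ and proves the theorem.
\hfill$\square$

\end{document}
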